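# Distributed Search Without Locality: Few Network Calls for Every Selective Workload

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed similarity search keeps its network cost low by placing records that are requested together on the same machine. When the queries have no such locality, a layout of whole records must either copy the data many times or send a query to most of the machines. We show that coding removes this dilemma.

Take any $M$ queries on $n\ge \mathrm{poly}(M)$ records, each matching at most an $M^{-\theta}$ fraction of the records. Answering every query with one network call can require about $M^{1-\theta}$ copies of the data. We prove that with $t$ calls, on about $tM^{1/t}$ equally loaded machines, essentially the $t$-th root of this many copies suffices, and that no code does substantially better. We then remove replication altogether. On $m$ machines, one hash-partitioned copy of the data and a vanishing fraction of parity bits answer every query with $m^{1-\Omega(\theta/\log(2/\theta))}$ calls, even when $M$ is exponential in a power of $m$. For Euclidean near neighbor reporting we obtain perfect recall from a single copy with polynomially fewer than $m$ calls. In both single-copy settings, uncoded layouts need $\Omega(m)$ calls in the worst case.

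## 1. Introduction

A search index that is spread over $m$ machines has two competing goals. Each machine should hold a small share of the data, and each query should call few machines.

Bahmani, Goel and Shinde [1] studied this conflict for similarity search. Their Layered LSH applies a second locality sensitive hash to the hash buckets, so that the buckets a query needs fall on few machines. They prove a bound of $O(\sqrt{\log n})$ calls, independent of the search quality. Their balance guarantee is that two distant points are separated with constant probability, which does not bound the load of the fullest machine.

This scheme and its successors rest on one premise: network cost can be saved only where the workload has locality. In this paper we show that the premise is false. If machines may store exclusive-ors of records, then it is enough that each query matches a small fraction of the data. The records can be placed at random.

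We first describe the problem, then outline the scheme, and then state our results.

### 1.1 Background

**Workloads:** A workload is a family of $M$ queries, each asking for a subset of the $n$ records. The buckets of a collection of hash tables are one example. The keys of a secondary index and the terms of a document collection are others. We assume only that each answer contains at most an $M^{-\theta}$ fraction of the records, for a constant $\theta>0$.

**Replication or broadcast:** There are two standard layouts. One stores every answer in full on some machine, so a query makes one call, but the data may be copied $M^{1-\theta}$ times. The other stores each record once and sends every query to all machines.

For layouts of whole records there is in general nothing useful in between. This is a theme of the theory of indexability [2], and Theorem 15 gives a precise form: on some workloads, the machines called by one query must together hold half of the data.

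**Search quality:** Locality sensitive hashing (LSH) [3, 4, 5] avoids the dilemma for near neighbor search by allowing each neighbor to be missed with some probability. If no neighbor may be missed, the dilemma returns, even in Euclidean space (Theorem 17).

### 1.2 Overview of Our Scheme

We call the scheme Coded Sharding. Write each query as a word of $t$ digits. For every position and every digit, one machine stores a small random sample of the records. A query calls the machines named by its digits, and so it sees only a small part of its answer directly.

The rest comes from a *hint*. We cut all $M$ answers into pieces and superpose the pieces by exclusive-or, which makes the hint much shorter than the data. The superposition is arranged so that, whenever a query needs a piece, every other piece on top of it can be computed from the samples which that query sees. This cancellation principle comes from coded caching [6].

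The samples still overlap. To remove this remaining replication, we choose them to be Hamming balls in a few random address spaces. We then show that one copy of the data, with a little parity, can imitate all of these address spaces at once, at the price of slightly larger balls.

### 1.3 Our Results

Records have $B$ bits, and the load is the memory of the fullest machine. The first two results assume $n\ge M^{C}$ for a constant $C$.

1. **Few calls (Theorem 8).** Let $q=\lceil M^{1/t}\rceil$ be sufficiently large. Every workload as above can be served by $tq$ machines with $t$ calls per query and load $nB\,q^{-\theta+\varepsilon}$. The total storage is about $t\,(M^{1-\theta})^{1/t}$ copies of the data.
2. **A single copy (Theorem 13).** There is $\gamma=\Omega(\theta/\log(2/\theta))$ such that, for $m\le M\le 2^{m^\gamma}$, load $(1+m^{-\gamma})\,nB/m$ and $m^{1-\gamma}$ calls suffice.
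3. **Perfect recall (Theorem 14).** In Euclidean space, with load $(1+o(1))\,nB/m$, every query with at most $n/m$ points within distance $cr$ retrieves all points within distance $r$ in $m^{\rho+o(1)}$ calls. Here $\rho<1$ for every $c>1$, and $\rho=O(\log c/c)$.
4. **Lower bounds (Section 4).** The load in the first result is optimal up to a factor $O(tq^{\varepsilon})$, even for nonlinear codes and adaptive queries. Uncoded layouts cannot achieve any of the three results.

These are results about static data, storage and the number of calls. Local computation is not charged, the constants are large, and the replies in the single-copy layouts can be long. We do not improve the known hashing exponents for Euclidean search at constant recall.

Section 2 fixes the model. Section 3 presents and analyzes the scheme, and Section 4 proves the lower bounds. Related work and conclusions follow in Sections 5 and 6.

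## 2. Preliminaries

Logarithms written $\log$ are binary. The data set $P$ consists of $n$ distinct $B$-bit records.

**Workloads and layouts:**

**Definition 1.** A *workload* consists of $M$ queries and a public predicate that says which records match which queries. The answer to query $j$ is the set $A_j\subseteq P$ of matching records. The workload is *$\theta$-selective* if $|A_j|\le\sigma n$ for all $j$, where $\sigma=M^{-\theta}$.

**Definition 2.** A *layout* with *load* $\mathcal L$ gives each of $m$ machines $\mathcal L$ bits of memory, computed from $P$. A query makes *$t$ calls* if its answer is computed from the memories of at most $t$ machines, which may be chosen adaptively. A layout is *uncoded* if each machine stores a set of records and a query must call, for every record in its answer, some machine that stores it.

As in [1], random hash functions are public and are not charged. A construction must succeed with probability at least $1/2$ over these functions. Once it has succeeded, all answers are exact.

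We write a list of records in sorted order, with a 1 before each record, and pad it with zeros as needed. This takes at most $2B$ bits per record.

**Random labels:** We give the records pairwise independent labels from a finite distribution $\mu$, whose least probability we denote by $\mu_{\min}$. For example, read $x$ as an integer and apply the inverse distribution function to $(\alpha x+\alpha') \bmod 1$, with $\alpha,\alpha'$ uniform in $[0,1)$. Anyone who holds a record can compute its label.

**Fact 3.** *Consider $N$ subsets of $P$, each of size at most $z$. If $z\ge 10N/(\xi\mu_{\min})^2$, then with probability at least $9/10$, each subset has at most $(1+\xi)z\mu(s)$ records with label $s$, for every $s$.*

Indeed, by Chebyshev's inequality one subset and one label fail with probability at most $1/(\xi^2z\mu_{\min})$, and there are at most $1/\mu_{\min}$ labels.

**Concentration:** Besides the Chernoff and Hoeffding bounds, we use two standard facts.

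**Fact 4.**

(a) *Let $g(z)\propto e^{-z^2/(2V)}$ be the discrete Gaussian distribution on $\mathbb Z$. Then $\sum_z g(z)e^{\lambda z}\le e^{\lambda^2V/2}$ for all real $\lambda$.*

(b) *If $X,Y\subseteq\{0,1\}^d$ have densities $p$ and $p'$, then their Hamming distance is at most $\sqrt{d\ln(1/(pp'))}$.*

Part (a) follows by completing the square, since $\sum_z e^{-(z-y)^2/(2V)}$ has positive Fourier coefficients in $y$ and is therefore largest at $y=0$. Part (b) is McDiarmid's inequality applied to the distance from $X$.

## 3. Coded Sharding

We first describe the hint in terms of an abstract combinatorial object. We then construct that object and prove the three upper bounds.

### 3.1 The Hint

The following is a weighted form of the placement delivery arrays used in coded caching [7].

**Definition 5.** A *$(q,\beta,E)$-array* consists of a distribution $\mu$ on a finite set of labels, label sets $C_1,\dots,C_q$ with $\mu(C_a)\le\beta$, and a coloring of the pairs $(a,s)$ with $s\notin C_a$. It must satisfy two conditions.

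1. If distinct pairs $(a,s)$ and $(a',s')$ have the same color, then $s'\in C_a$.
2. Let the weight of a color be the largest $\mu(s)$ over its pairs $(a,s)$. The weights sum to at most $E$.

Fix such an array and an integer $b\ge0$. Give each record $x$ a label $\mathbf s(x)=(s_1(x),\dots,s_b(x))$ with distribution $\mu^b$. Consider at most $q^b$ queries, named by distinct words $(a_1,\dots,a_b)\in[q]^b$. A label $\mathbf s$ is *visible* to a query if $s_i\in C_{a_i}$ for some $i$, and a record is visible if its label is.

Let $w(j,\mathbf s)$ be the list of records in $A_j$ with label $\mathbf s$. If $\mathbf s$ is not visible to $j$, then each pair $(a_i,s_i)$ has a color, and so $(j,\mathbf s)$ has a tuple of $b$ colors. For each color tuple $\mathbf c$, the hint stores

$$H[\mathbf c]=\bigoplus_{(j,\mathbf s)\text{ with color tuple }\mathbf c} w(j,\mathbf s).$$

**Lemma 6.** *Suppose that each list $w(j,\mathbf s)$ has at most $2\sigma n\,\mu^b(\mathbf s)$ records. Then the hint has at most $4\sigma nB\,E^b$ bits. For every query $j$, the hint and the records visible to $j$ determine $A_j$.*

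*Proof.* The entry $H[\mathbf c]$ needs at most $4\sigma nB$ times the product of the weights of its $b$ colors. Summing over $\mathbf c$ gives the size bound.

If $\mathbf s$ is visible to $j$, then $w(j,\mathbf s)$ is computed directly. Otherwise, let $\mathbf c$ be the color tuple of $(j,\mathbf s)$, and let $(j',\mathbf s')$ be any other term of $H[\mathbf c]$. In some position $i$, the pairs $(a_i,s_i)$ and $(a'_i,s'_i)$ are distinct and have the same color. Hence $s'_i\in C_{a_i}$.

So all records with label $\mathbf s'$ are visible to $j$, and applying the predicate of $j'$ to them gives $w(j',\mathbf s')$. Cancelling all such terms from $H[\mathbf c]$ leaves $w(j,\mathbf s)$. ∎

### 3.2 Analysis

We need arrays in which $\beta E$ is small on the scale of $E$, and in which no label is exponentially rare in $q$. The construction is a Gaussian variant of the graphs of Alon, Moitra and Sudakov [8].

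**Lemma 7.** *Let $0<\delta\le1/2$, $0<\omega\le1$ and $K=\lceil1/\delta\rceil$. For all positive integers $\kappa$ and $q\le e^{\delta^2\kappa/2}$, there is a $(q,\beta,E)$-array with*

$$\beta= 2e^{-(1-2\delta)\omega\kappa},\qquad E= 2Ke^{(1+4\delta)\omega\kappa},\qquad \mu_{\min}\ge e^{-O_{\delta,\omega}(\kappa)}.$$

*Its labels have $\kappa$ independent, symmetric, integer coordinates in $[-L,L]$, where $L=\big\lceil K\sqrt{\omega^{-1}\ln(4/(\delta\omega))}\,\big\rceil$. Its sets have the form*

$$C_a=\{s:\ |\langle s,T_a\rangle|\ge(1-\delta)K\kappa\},\qquad T_a\in\{\pm1\}^\kappa .$$

*Proof.* For a fixed $T\in\{\pm1\}^\kappa$, at most an $e^{-\delta^2\kappa/2}$ fraction of sign vectors $T'$ have $\langle T,T'\rangle>\delta\kappa$. So we can greedily choose $T_1,\dots,T_q$ with pairwise inner products at most $\delta\kappa$.

Let $V=K^2/(2\omega)$, and let $g$ be the discrete Gaussian of Fact 4(a). Its mass $p$ on $[-L,L]$ satisfies $1-p\le2e^{-L^2/(2V)}\le\delta\omega/2$, so $1/p\le e^{\delta\omega}$. Let $\mu=g^{\otimes\kappa}/p^\kappa$ on $\{-L,\dots,L\}^\kappa$. The bound on $\mu_{\min}$ is immediate.

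Symmetric truncation can only decrease the mean of $\cosh(\lambda z)$, so the coordinates of $\mu$ also satisfy the bound of Fact 4(a). Therefore

$$\mu(C_a)\le2\exp\left(-\frac{(1-\delta)^2K^2\kappa}{2V}\right)\le\beta .$$

Now let $s\notin C_a$. Let $e\in\{\pm1\}$ be the sign of $\langle s,T_a\rangle$, taking $+1$ at zero. Let $k\in\{1,\dots,K\}$ be determined by

$$(K-k)\kappa\le|\langle s,T_a\rangle|<(K-k+1)\kappa .$$

The color of $(a,s)$ is the triple $(e,k,Q)$, where $Q=s+ekT_a\in\mathbb Z^\kappa$.

Suppose that a different pair $(a',s')$ has the same color. Then $a'\ne a$ and $s'=s+ek(T_a-T_{a'})$. Hence

$$e\langle s',T_a\rangle\ge(K-k)\kappa+k(1-\delta)\kappa\ge(1-\delta)K\kappa,$$

which shows that $s'\in C_a$.

It remains to bound the weights. We have

$$\|Q\|^2-\|s\|^2=2k|\langle s,T_a\rangle|+k^2\kappa\le\big(2k(K+1)-k^2\big)\kappa\le(K+1)^2\kappa .$$

Since $(K+1)^2/(2V)\le(1+3\delta)\omega$, it follows that $\mu(s)\le e^{(1+4\delta)\omega\kappa}g^{\otimes\kappa}(Q)$. Summing over $Q$ and over the $2K$ choices of $(e,k)$ gives $E$. ∎

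**Theorem 8.** *For all $0<\varepsilon<\theta<1$ there are $q_0$ and $C$ with the following property. Let $t\ge1$, and suppose that $q=\lceil M^{1/t}\rceil\ge q_0$ and $n\ge M^C$. Then every $\theta$-selective workload has a layout on $tq$ machines with load at most $nB\,q^{-\theta+\varepsilon}$, in which every query makes $t$ nonadaptive calls.*

*Proof.* Apply Lemma 7 with

$$\delta=\varepsilon/10,\qquad \kappa=\lceil2\delta^{-2}\ln q\rceil,\qquad \omega=\theta(1-5\delta)\delta^2/2 .$$

Then $\omega\kappa$ lies between $\theta(1-5\delta)\ln q$ and this value plus one. Hence $\beta\le2q^{-\theta+7\delta}$ and $E=O(q^{\theta(1-\delta)})$. For large $q_0$ we have $E\le(q/2)^\theta\le M^{\theta/t}$.

Name the queries by distinct words $(a_0,\dots,a_{t-1})\in[q]^t$, and give each record $b=t-1$ labels. Since $\kappa t=O(\log M)$, every label tuple has probability at least $M^{-O(1)}$. For large $C$, we can therefore apply Fact 3 with $\xi=1$, once to the answers and once to $P$. With probability at least $4/5$, the hypothesis of Lemma 6 holds and each tuple $\mathbf s$ has at most $2n\mu^b(\mathbf s)$ records.

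The machines are the pairs $(i,a)$ with $0\le i<t$ and $a\in[q]$.

- For $i\ge1$, machine $(i,a)$ stores the records with $s_i(x)\in C_a$. This takes at most $4\beta nB\le8nB\,q^{-\theta+7\delta}$ bits.
- Machine $(0,a)$ stores the hint for the queries with $a_0=a$, named by their remaining $b$ digits. This takes at most $4nB\,M^{-\theta}E^{t-1}\le4nB\,M^{-\theta/t}\le8nB\,q^{-\theta}$ bits.

Both bounds are at most $nB\,q^{-\theta+\varepsilon}$ for large $q_0$. A query calls the $t$ machines $(i,a_i)$. They hold its hint and all records visible to it, so Lemma 6 gives its answer. ∎

**Remark 9.** The replies in Theorem 8 can be kept short. To recover $w(j,\mathbf s)$, only the first $4\sigma nB\mu^b(\mathbf s)$ bits of its hint entry matter. Assign each interfering term to the first called machine on which it is visible, and let each machine add up its own terms. Every machine then sends $O(\sigma nB)$ bits, which is of the order of the largest permitted answer.

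Also, if a large $m$ with $(\log M)^2\le m\le M$ is given in advance, we may take $t=\lceil4\log M/\log m\rceil$. This gives $O(\log M/\log m)$ calls and load $nB/m^{\Omega(\theta)}$.

### 3.3 A Single Copy

From now on $m=2^\kappa$, and machines are addressed by strings of $\kappa$ bits. The plan is to let a machine with address $u$ compute row $u$ of a square array, and to recover any column from the machines near that column's address.

Let $W_k$ be the space of arrays over $\mathbb F_2$ with rows and columns indexed by $\{0,1\}^k$, and let $\tau$ be transposition on $W_k$. A linear map on $W_k$ is *$s$-local* if row $v$ of its output depends only on input rows within Hamming distance $s$ of $v$. The next lemma uses the degree argument of Croot, Lev and Pach [9], in the manner of Dvir and Edelman [10].

**Lemma 10.** *For every $\lambda>0$ we can write $\tau=F+G$, where $F$ is $\lfloor\sqrt{k\lambda}\rfloor$-local and $G$ has rank at most $2e^{-\lambda}4^k$.*

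*Proof.* For $k=1$, write $\tau=\mathrm{Id}+N$. Use the basis $e_{00},e_{11},e_{01},e_{01}+e_{10}$, and give these vectors weights $0,0,+1,-1$. The map $N$ sends the third basis vector to the fourth and sends the others to zero.

For general $k$, we have $\tau=(\mathrm{Id}+N)^{\otimes k}=\sum_{I\subseteq[k]}N_I$, where $N_I$ applies $N$ in the coordinates of $I$. Let $s=\lfloor\sqrt{k\lambda}\rfloor$. Let $F$ be the sum of the terms with $|I|\le s$, and let $G$ be the sum of the others. The map $N_I$ is $|I|$-local, so $F$ is $s$-local.

In the product basis, with weights added, $N_I$ sends a basis vector either to zero or to a basis vector whose weight is smaller by $2|I|$. So $G$ maps basis vectors of weight at most $s$ into the span of those of weight at most $-s-2$. Its rank is therefore at most the number of basis vectors whose weight has absolute value at least $s+1$.

The weight of a random basis vector is distributed as a sum of $2k$ independent variables $\pm1/2$. By Hoeffding's bound, this number is at most $2e^{-(s+1)^2/k}4^k\le 2e^{-\lambda}4^k$. ∎

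It is not enough to store the low-rank part, because a query would have to read all of it. A recursion makes it readable locally.

**Lemma 11.** *Let $0<\eta\le1/8$. Let $X$ be an $m\times m$ array of $\ell$-bit entries, and suppose that machine $u$ can compute row $u$. After at most $\eta m\ell$ further bits are stored on each machine, every column $v$ can be computed from the machines within distance $\sqrt{2\kappa\ln(4\kappa/\eta)}+1$ of $v$.*

*Proof.* Put $\lambda=\ln(4\kappa/\eta)\ge3$. We prove the following by induction on the dimension $j\le\kappa$.

*On $2^j$ machines, it suffices to store $\pi_j2^j\ell$ bits per machine, where $\pi_j=4e^{-\lambda}(j-1)$, and to read within radius $\sqrt{2j\lambda}+1$. For even $j$, radius $\sqrt{2j\lambda}$ suffices.*

Since $\pi_\kappa\le\eta$, this proves the lemma. The $\ell$ bit positions are handled separately, so in each step we may take $\ell=1$. For $j=1$, read both machines.

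Let $j=2k+1$. Split $X$ into four arrays according to the last bits of its two indices, and handle each array on the subcube that holds its rows. Each machine takes part in two of them, and so stores at most $2\pi_{2k}2^{2k}\le\pi_j2^j$ bits. The radius grows by one.

Let $j=2k$, and split each address into two halves. Column $(v_1,v_2)$ of $X$ is row $(v_1,v_2)$ of $(\tau\otimes\tau)X$. By Lemma 10,

$$\tau\otimes\tau=F\otimes F+G\otimes\tau+F\otimes G .$$

The first term is $2\sqrt{k\lambda}$-local and needs no extra storage. For the other two, factor $G=DZ$, where $Z:W_k\to\mathbb F_2^h$ and $h\le2e^{-\lambda}2^j$.

*The second term.* The object $(Z\otimes\tau)X$ is a family of vectors $Y[v_2,u_2]\in\mathbb F_2^h$, indexed by a row $v_2$ and a column $u_2$ of the second factor. Store $Y[v_2,u_2]$ on machine $(u_2,v_2)$. For fixed $v_2$, define an array with $2^k$-bit entries by

$$X'[u_2,v_1]=\text{row }v_1\text{ of }D\,Y[v_2,u_2].$$

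Machine $(u_2,v_2)$ can compute row $u_2$ of $X'$. Column $v_1$ of $X'$ is exactly row $(v_1,v_2)$ of $(G\otimes\tau)X$. We apply the induction hypothesis to $X'$ on the subcube $\{(\cdot,v_2)\}$.

*The third term.* Likewise, $(F\otimes Z)X$ is a family of vectors $Y'[v_1,u_1]\in\mathbb F_2^h$. Store $Y'[v_1,u_1]$ on machine $(v_1,u_1)$. For fixed $v_1$, let $X''[u_1,v_2]$ be row $v_2$ of $D\,Y'[v_1,u_1]$. Column $v_2$ of $X''$ is row $(v_1,v_2)$ of $(F\otimes G)X$. We apply the induction hypothesis on the subcube $\{(v_1,\cdot)\}$.

Each machine stores at most $2h+2\pi_k2^k2^k\le\pi_j2^j$ bits. The recursive reads stay within distance $\sqrt{2k\lambda}+1$ of $(v_1,v_2)$. Since $k\lambda\ge3$, this is at most $2\sqrt{k\lambda}=\sqrt{2j\lambda}$. ∎

**Lemma 12.** *Let $f_1,\dots,f_R:P\to\{0,1\}^\kappa$ be maps that every machine can evaluate, with all fibers $f_i^{-1}(v)$ of size at most $2n/m$. Let $0<\varepsilon\le1$ and $n\ge160Rm^4/\varepsilon^2$. With probability at least $4/5$, there is a layout with load at most $(1+\varepsilon)nB/m$ in which each fiber $f_i^{-1}(v)$ can be computed from the machines within distance*

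$$\Delta=\sqrt{2\kappa\ln(64\kappa R/\varepsilon)}+1$$

*of $v$.*

*Proof.* Send each record to one machine by a fresh uniform hash. By two applications of Fact 3, each machine receives at most $(1+\varepsilon/4)n/m$ records, and at most $4n/m^2$ records of any one fiber. It stores its records and their number in at most $(1+\varepsilon/2)nB/m$ bits.

Let $X_i[u,v]$ be the list of records on machine $u$ with $f_i(x)=v$. It has $\ell\le8nB/m^2$ bits. Machine $u$ can compute row $u$ of $X_i$, and column $v$ is the required fiber. Apply Lemma 11 to each $X_i$ with $\eta=\varepsilon/(16R)$. This adds at most $R\eta m\ell\le\varepsilon nB/(2m)$ bits per machine. ∎

Lemma 12 saves calls only when $R$ is a small power of $m$, whereas a record may belong to far more than $m$ answers. The hint closes this gap: it reduces an arbitrary selective workload to $O(\log M)$ maps.

**Theorem 13.** *For every $0<\theta<1$ there are $\gamma=\Omega(\theta/\log(2/\theta))$, $m_0$ and $C$ with the following property. Let $m\ge m_0$ be a power of two, let $m\le M\le2^{m^\gamma}$, and let $n\ge M^C$. Then every $\theta$-selective workload has a layout on $m$ machines with load at most $(1+m^{-\gamma})\,nB/m$, in which every query makes at most $m^{1-\gamma}$ nonadaptive calls.*

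*Proof.* All estimates below are for $m\ge m_0$. Apply Lemma 7 with $\kappa=\log m$, $\delta=1/2$, $K=2$, $\omega=\theta/144$ and $q=\lfloor e^{\kappa/8}\rfloor$. Then

$$C_a=\{s:|\langle s,T_a\rangle|\ge\kappa\},\qquad E\le e^{4\omega\kappa},\qquad 576/\theta\le L^2=O\big(\theta^{-1}\log(2/\theta)\big).$$

Set $\gamma=1/(100L^2)$.

*The hint.* Name the queries by words of $b=\lceil\ln M/\ln q\rceil$ digits. Since $M\ge q$ and $\ln q\ge\kappa/9$, we have $b\le18\ln M/\kappa\le m^\gamma$. Hence $E^b\le M^{72\omega}=M^{\theta/2}$.

Label tuples have probability at least $M^{-O(1)}$, so Fact 3 supplies the hypothesis of Lemma 6. The hint then has at most $4nB\,m^{-\theta/2}$ bits. Spread it evenly over $\lceil m^{1-\theta/4}\rceil$ machines, and let every query call all of them.

*The address maps.* It remains to give each query its visible records. Extend the label of each record by independent uniform offsets $o_{i,l}\in\{0,\dots,2L-1\}$, for $i\in[b]$ and $l\in[\kappa]$. Regard addresses as vectors of signs. For $i\in[b]$ and $h\in\{0,\dots,2L-1\}$, define $f_{i,h}(x)\in\{\pm1\}^\kappa$ by

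$$f_{i,h}(x)_l=\operatorname{sign}\Big(s_i(x)_l+L-\tfrac12-\big((o_{i,l}+h)\bmod 2L\big)\Big).$$

For fixed $i$ and $h$, the $\kappa$ arguments of the sign are independent, symmetric and nonzero. So $f_{i,h}(x)$ is uniform. By Fact 3 for the extended labels, all fibers have size at most $2n/m$.

As $h$ varies, $s_i(x)_l$ is compared once with each half-integer in $(-L,L)$. Therefore

$$\sum_h f_{i,h}(x)=2s_i(x).$$

Consequently, if $s_i(x)\in C_a$, then $|\langle f_{i,h}(x),T_a\rangle|\ge\kappa/L$ for some $h$. So the query $(a_1,\dots,a_b)$ obtains all its visible records from the fibers $f_{i,h}^{-1}(v)$ with $|\langle v,T_{a_i}\rangle|\ge\kappa/L$.

*The cost.* Apply Lemma 12 to these $R=2Lb$ maps, with $\varepsilon=m^{-\gamma}/2$. We have $\ln(64\kappa R/\varepsilon)\le2\gamma\kappa$, and so

$$\Delta\le2\kappa\sqrt\gamma+1\le\frac{\kappa}{4L}.$$

Changing $\Delta$ signs changes an inner product by at most $2\Delta$. Thus every machine $u$ that is needed satisfies $|\langle u,T_{a_i}\rangle|\ge\kappa/(2L)$ for some $i$. By Hoeffding's bound, the number of such machines is at most

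$$2bm\,e^{-\kappa/(8L^2)}\le2m^{1-17\gamma}.$$

Together with the hint machines, this is at most $m^{1-\gamma}$. The hint adds $O(m^{-\theta/4})\,nB/m$ to the load, so the load is at most $(1+m^{-\gamma})nB/m$. The construction fails with probability at most $2/5$. ∎

### 3.4 Similarity Search with Perfect Recall

We return to the setting of [1]. Records and queries are now points of $\mathbb R^d$, each described by $B$ bits. There may be far more queries than records, so we use Lemma 12 directly.

**Theorem 14.** *For every $c>1$ there is $\rho<1$, with $\rho=O(\log c/c)$ as $c\to\infty$, such that the following holds as $m\to\infty$ through powers of two. Let $B=m^{o(1)}$, $n\ge m^5$ and $r>0$. Every data set has a layout with load $(1+o(1))\,nB/m$ in which every query with at most $n/m$ records within distance $cr$ retrieves all records within distance $r$, using $m^{\rho+o(1)}$ calls.*

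*Proof.* We use the parity of the hash function of Datar et al. [4],

$$\chi(x)=\lfloor(\mathbf a\cdot x+a_0)/(cr)\rfloor\bmod2,$$

where $\mathbf a$ is a standard Gaussian vector and $a_0$ is uniform in $[0,cr)$. Let $\psi(z)$ be the distance from $z$ to the nearest even integer, and let $Z$ be a standard Gaussian. Two points at distance $y\cdot cr$ receive different bits with probability

$$D(y)=\mathbb E\,\psi(yZ)=\frac12-\frac4{\pi^2}\sum_{i\ge1\text{ odd}}\frac{e^{-\pi^2i^2y^2/2}}{i^2}.$$

This function is strictly increasing, with $D(y)\le y$ and $D(1)>0.49$. Put

$$\zeta=\min\Big\{\frac2c,\ \frac{D(1/c)+D(1)}2\Big\},\quad \alpha=H_2(\zeta),\quad \alpha'=\frac{2(D(1)-\zeta)^2}{\ln2},\quad \rho=\frac{\alpha}{\alpha+\alpha'},$$

where $H_2$ is the binary entropy. Then $D(1/c)<\zeta<D(1)$, and $\rho$ has the stated properties.

*One trial.* Give each point a signature of $k=\lceil\kappa/(\alpha+\alpha')\rceil$ independent bits $\chi$. Sort the records by signature, breaking ties by the records themselves. Cut the sorted list into $m$ runs of nearly equal length, and let $f(x)$ be the index of the run containing $x$.

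A query lists those runs whose range of signatures contains a string within Hamming distance $\zeta k$ of its own signature. There are at most $2^{\alpha k}\le2m^\rho$ such strings. A string that is the signature of $n_z$ records lies in the range of at most $2+2mn_z/n$ runs.

Fix a query as in the theorem. By Hoeffding's bound, the expected number of records farther than $cr$ whose signature is one of these strings is at most $n2^{-\alpha'k}\le nm^{\rho-1}$. With probability at least $3/4$, the actual number is at most $4nm^{\rho-1}$. In that case the list has at most $4m^\rho+2+8m^\rho\le14m^\rho$ runs.

A fixed record within distance $r$ lies in a listed run with probability at least $3/4$, for large $m$. So with probability at least $1/2$, the list is short and contains this record's run.

*All trials.* Perform $R=2B+4$ independent trials. There are at most $2^{2B}$ pairs of a query and a record. With probability at least $15/16$, every relevant pair succeeds in some trial.

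Store the first and last record of every run on every machine. This takes $2mRB=o(nB/m)$ bits, and it lets each machine evaluate the $R$ maps $f$. Apply Lemma 12 with $\varepsilon=1/\kappa$. Since $R=m^{o(1)}$, we have $\Delta=o(\kappa)$, so each run can be read with $m^{o(1)}$ calls.

A query makes one call to obtain the run boundaries. It then reads the listed runs of every trial whose list has at most $14m^\rho$ runs, and keeps the records within distance $r$. ∎

## 4. Lower Bounds

We first show that Theorem 8 is nearly optimal among all codes, and that coding is necessary for Theorems 8 and 13.

**Theorem 15.** *Fix $0<\theta<1$. Let $M$ be sufficiently large, $n\ge mM^2$ and $B\ge2\lceil\log n\rceil$. There is a predicate, and a family of data sets on which it is $\theta$-selective, with the following properties.*

(a) *If $M^{1-\theta}\ge12m$, then in every uncoded layout the machines called by some query together hold more than $n/2$ records.*

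(b) *Every layout that makes at most $t$ calls per query on these data sets has load*

$$\mathcal L\ge\frac{nB}{5\big(t+1+m\,(5M^{\theta-1})^{1/t}\big)}.$$

*Proof.* A record consists of an index in $[n]$ and an arbitrary payload of $B'\ge B/2$ bits. Let each index match each query independently with probability $p=M^{-\theta}/2$. By a Chernoff bound, the workload is $\theta$-selective with probability $1-o(1)$.

Let $k=\lceil2/p\rceil\le5M^\theta$. Any $k$ fixed queries all miss a given record with probability less than $1/4$. So they miss more than half of the records with probability at most $e^{-n/8}$. By a union bound over at most $2^M$ sets of queries, with probability $1-o(1)$ every $k$ queries together match at least $n/2$ records.

(a) There are at most $2^{mn+mM}$ ways to choose the placement and the set of machines called by each query. Fix one in which each query sees at most $n/2$ records. It is correct only if $nM/2$ specified pairs all fail to match, which has probability at most $e^{-pnM/2}$. Since $pM\ge6m$ and $n\ge M$, the union bound is $o(1)$. Fix a predicate with all the properties found so far.

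(b) Fix the public hash functions so that the layout succeeds for at least half of all payload vectors. Among these, choose the largest class on which the set of machines called by each query is constant. This class has at least $2^{nB'-mM-1}$ members.

Let $u=t+\lceil m(k/M)^{1/t}\rceil$. If $u<m$, a random set of $u$ machines contains a given set of at most $t$ machines with probability at least $((u-t)/m)^t\ge k/M$. So some set $U$ of at most $u$ machines contains all the machines called by $k$ of the queries. If $u\ge m$, the set of all machines has this property.

Within the class, the memories of $U$ determine the payloads of a fixed set of at least $n/2$ records. Hence the class has at most $2^{u\mathcal L+nB'/2}$ members. It follows that

$$u\mathcal L\ge nB/4-mM-1\ge nB/5 .\qquad∎$$

**Corollary 16.** *For the workload of Theorem 15, the following hold.*

(a) *With $q=\lceil M^{1/t}\rceil$ and $m=tq$, every layout with $t$ calls has load at least $nB/(60\,t\,q^\theta)$.*

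(b) *If $t\le\log(M^{1-\theta}/5)/\log m$, every layout with $t$ calls has load at least $nB/(10(t+1))$.*

*Proof.* In case (a), $m(5M^{\theta-1})^{1/t}\le10tq^\theta$. In case (b), the same quantity is at most one. Substitute these into Theorem 15(b). ∎

Part (a) matches Theorem 8 up to a factor $60tq^\varepsilon$. Part (b) shows that the $O(\log M/\log m)$ calls of Remark 9 cannot be reduced by more than a constant factor. It also shows that a single copy needs $\Omega(m)$ calls once $\log M$ exceeds a suitable multiple of $m\log m$. So the upper limit on $M$ in Theorem 13 has the right form.

By Theorem 15(a), an uncoded layout with the load of Theorem 13 needs $\Omega(m)$ calls. With the load of Theorem 8, it needs $\Omega(q^{\theta-\varepsilon})$ calls in place of $t$. Both statements hold whenever $M^{1-\theta}\ge12m$.

Finally, Euclidean geometry does not rescue uncoded layouts when recall must be perfect.

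**Theorem 17.** *Fix $c>1$ and a positive integer $R$. For all large $m$ there is an instance satisfying the hypotheses of Theorem 14 on which every uncoded layout with at most $Rn/m$ records per machine needs more than $m/(16R^2)$ calls.*

*Proof.* Let $d=\lceil16c^4\ln(8m^{2R})\rceil$ and $r=\sqrt d/(2c)$. The records and the queries are all the points of $\{0,1\}^d$. A ball of Euclidean radius $cr$ has Hamming radius $d/4$, so it contains at most $e^{-d/8}n\le n/m$ records. Also $n=2^d\ge m^5$ and $B=O(\log m)$.

Suppose that every query makes at most $t\le m/(16R^2)$ calls. Say that a machine is *busy* if more than a $1/(4R)$ fraction of the queries call it. There are at most $4Rt$ busy machines, and they hold at most $n/4$ records. At most $n/2$ records have more than $2R$ copies.

So at least $n/4$ records have at most $2R$ copies, none of them on a busy machine. By pigeonhole, there is a set $U$ of at most $2R$ machines, none busy, and a set $X$ of records of density at least $m^{-2R}/4$ that are stored only on $U$.

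At least half of the queries call no machine in $U$. By Fact 4(b), one of these queries is within Hamming distance

$$\sqrt{d\ln(8m^{2R})}\le\frac d{4c^2}=r^2$$

of a record in $X$. That query misses a record within Euclidean distance $r$, a contradiction. ∎

## 5. Related Work

LSH is due to Indyk and Motwani [3], and the Euclidean hash used here to Datar et al. [4]. Panigrahy [5] reduced the number of tables by probing several buckets. Andoni, Laarhoven, Razenshteyn and Waingarten [11] gave the optimal hashing-based trade-off between time and space. For the distributed setting, Bahmani et al. [1] introduced Layered LSH, Gottesbüren et al. [12] proved routing guarantees for balanced shards, and Beame and Rashtchian [13] bounded the replication needed for similarity joins. These schemes all store whole points.

Filters without false negatives [14, 15] place each point in many buckets. Function inversion reduces the space of LSH tables [16, 17], but it still fetches each record from its own location. So it does not reduce the number of machines needed to report a large answer.

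The trade-off between replication and the number of blocks read is the subject of indexability [2], which treats records as indivisible. Iacono and Pătraşcu [18] showed that dropping this assumption helps for dynamic dictionaries. Coding across objects has also been used to reduce read latency [19] and fragmentation [20]. We know of no earlier bound for arbitrary workloads that beats replication or broadcast by a polynomial factor.

Our hint uses the cancellation principle of Maddah-Ali and Niesen [6], in the array form of Yan et al. [7]. Closely related product constructions, and users who read several caches, appear in [21, 22]. Shanmugam, Tulino and Dimakis [23] first used the graphs of [8] for coded caching. Lemma 7 keeps the geometric idea of [8] and adds Gaussian weights and a variable shift, which make $\beta$ nearly reciprocal to $E$. In coded caching, each user requests one file and the server broadcasts after seeing the requests. Here all queries are served by one hint, computed in advance, and the caches hold the underlying records rather than the much larger collection of answers.

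Lemma 10 is a non-rigidity statement of the kind proved by Alman and Williams [24], Dvir and Edelman [10] and Alman [25]. Mittal and Raz [26] proposed studying transposition in the related setting of block rigidity. The proof of Theorem 15(b) is the sampling argument of Katz and Trevisan [27] and of Panigrahy, Talwar and Wieder [28].

## 6. Conclusions

Locality is not necessary for network efficiency. Every polynomially selective workload on enough records can be served by $O(\log M/\log m)$ calls at polynomially small load, or by polynomially fewer than $m$ calls from a single copy of the data. Layouts of whole records can do neither.

Two questions remain open. Our lower bound for coded layouts does not match the exponent of Theorem 13, and it leaves open whether a single copy could always be served with $m^{o(1)}$ calls. It is also open whether the parity can be maintained efficiently under insertions and deletions.

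## References

[1] B. Bahmani, A. Goel, R. Shinde. Efficient distributed locality sensitive hashing. CIKM 2012. arXiv:1210.7057.

[2] J. Hellerstein, E. Koutsoupias, D. Miranker, C. Papadimitriou, V. Samoladas. On a model of indexability and its bounds for range queries. J. ACM, 2002.

[3] P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC 1998.

[4] M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. SoCG 2004.

[5] R. Panigrahy. Entropy based nearest neighbor search in high dimensions. SODA 2006.

[6] M. Maddah-Ali, U. Niesen. Fundamental limits of caching. IEEE Trans. Inf. Theory, 2014.

[7] Q. Yan, M. Cheng, X. Tang, Q. Chen. On the placement delivery array design in centralized coded caching scheme. arXiv:1510.05064.

[8] N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. STOC 2012.

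[9] E. Croot, V. Lev, P. Pach. Progression-free sets in $\mathbb Z_4^n$ are exponentially small. Annals of Mathematics, 2017.

[10] Z. Dvir, B. Edelman. Matrix rigidity and the Croot–Lev–Pach lemma. Theory of Computing, 2019.

[11] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.

[12] L. Gottesbüren, L. Dhulipala, R. Jayaram, J. Łącki. Unleashing graph partitioning for large-scale nearest neighbor search. arXiv:2403.01797.

[13] P. Beame, C. Rashtchian. Massively-parallel similarity join, edge-isoperimetry, and distance correlations on the hypercube. SODA 2017.

[14] R. Pagh. Locality-sensitive hashing without false negatives. SODA 2016.

[15] T. Ahle. Optimal Las Vegas locality sensitive data structures. FOCS 2017.

[16] S. McCauley. Improved space-efficient approximate nearest neighbor search using function inversion. ESA 2024.

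[17] I. Dinur, A. Golovnev, C. Yan, Y. Zhu. Function inversion reporting. arXiv:2611.13294.

[18] J. Iacono, M. Pătraşcu. Using hashing to solve the dictionary problem (in external memory). SODA 2012.

[19] V. Cadambe, S. Lyu. CausalEC: a causally consistent data storage algorithm based on cross-object erasure coding. arXiv:2102.13310.

[20] Y.-H. Li, J. Sima, I. Shomorony, O. Milenkovic. Reducing data fragmentation in data deduplication systems via partial repetition and coding. arXiv:2411.01407.

[21] C. Shangguan, Y. Zhang, G. Ge. Centralized coded caching schemes: a hypergraph theoretical approach. arXiv:1608.03989.

[22] P. Muralidhar, D. Katyal, B. S. Rajan. Maddah-Ali–Niesen scheme for multi-access coded caching. ITW 2021.

[23] K. Shanmugam, A. Tulino, A. Dimakis. Coded caching with linear subpacketization is possible using Ruzsa–Szemerédi graphs. arXiv:1701.07115.

[24] J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.

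[25] J. Alman. Kronecker products, low-depth circuits, and matrix rigidity. STOC 2021.

[26] K. Mittal, R. Raz. Block rigidity: strong multiplayer parallel repetition implies super-linear lower bounds for Turing machines. arXiv:2011.09093.

[27] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC 2000.

[28] R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS 2010.
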